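# Learning Unbounded Unions of Languages from Random Sources Mixed with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning a union of an unknown number of languages from unlabeled positive data. Each language is the support of an unknown distribution, called a source. A hidden schedule selects a source at each step, and the examples are drawn independently given the schedule. Suppose that every source has an example belonging to no other source. We prove that, for every class identifiable from positive data, all the source languages are identifiable in the limit with probability one if the schedule satisfies a rank condition. The same holds if each source always supplies at least two examples in a row. Among stationary ergodic schedules the rank condition is necessary for such a theorem, and for two sources it excludes only the independent schedules. For irreducible Markov schedules with an invertible transition matrix, we obtain the same conclusion assuming only that the source distributions are distinct.

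## 1 Introduction

This paper gives conditions on the way random data are mixed under which the learnability of a class passes to its unbounded unions.

In the model of Gold (1967), a learner reads an enumeration of a target language and must converge to a hypothesis for it. If the data come from several sources with languages in a class $\mathcal C$, the target is a union. We write $\mathcal C^k$ for the class of unions of at most $k$ members of $\mathcal C$, and $\mathcal C^*$ for the class of all nonempty finite unions, the *unbounded unions*.

Wright (1989) showed that $\mathcal C^2$ can be unlearnable although $\mathcal C$ is learnable, and that finite elasticity makes every $\mathcal C^k$ learnable. The positive results on $\mathcal C^*$ ask much more of the class. Shinohara and Arimura (2000) assume finite thickness and no infinite antichain. Okayama, Yoshinaka, Otaki, and Yamamoto (2014) assume unique hypotheses, a suitable refinement operator, and compactness with respect to containment. Their opening example shows how little it takes to fail.

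**Example 1.** Let $\mathcal C$ consist of the set of all positive integers and all its singletons. Then $\mathcal C$ is learnable. The class $\mathcal C^*$ contains every nonempty finite set and an infinite one, so it is not learnable by Gold's theorem.

Now suppose that the sources draw their examples at random, and that each supplies at least two examples before another takes over. A mixture of singletons never produces three distinct examples in a row, whereas the infinite source almost surely does. Thus the order of the examples reveals what their set does not.

We show that the order can be exploited for every learnable class. In all our results the examples are drawn independently, given the schedule, from fixed unknown distributions. Call the sources *irredundant* if none of their languages is covered by the others.

- **Sufficiency (Theorem 17).** For every identifiable class, irredundant sources are identified individually with probability one if the schedule satisfies a rank condition (Condition 8). A second learner does the same if all runs have length at least two (Condition 9). The schedule need not be Markov, stationary or computable, and the number of sources is unknown.
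- **Necessity (Theorem 20).** A stationary ergodic schedule makes the irredundant unions of every identifiable class learnable if and only if it satisfies the rank condition.
- **Redundant sources (Theorem 25).** For irreducible Markov schedules with an invertible transition matrix, it is enough that the distributions are distinct.

For instance, suppose that the previous source is kept with probability $\varepsilon<1$, and otherwise a source is drawn afresh according to fixed positive weights. For $\varepsilon=0$ the data are independent samples from an unknown distribution, which are no more useful than Gold's enumerations (Angluin, 1988). For every $\varepsilon>0$, unbounded unions of distinct sources from any identifiable class are learnable, by a learner that does not know $\varepsilon$.

The proofs construct algorithms, independent of the class, that split the mixed data into one positive presentation for each source. Section 2 defines the model and the common form of these algorithms. Section 3 proves the theorems and compares them with earlier work. Section 4 concludes.

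## 2 Preliminaries

Let $\mathbb N^+$ be the set of positive integers and $[k]=\{1,\dots,k\}$. We write $\lambda$ for the empty word, $\delta_x$ for the point mass at $x$, and $\mathbf 1$ for a column vector of ones. Logarithms have base 2.

### Gold-style Learning from Mixed Positive Data

We code objects by positive integers, so the set of objects is $X=\mathbb N^+$. A *language* is a nonempty subset of $X$. A *concept class* $(\mathcal C,\mathcal H,L(\cdot))$ consists of a recursively enumerable hypothesis space $\mathcal H$, a map $L$ from hypotheses to languages, and its range $\mathcal C$. A finite list of hypotheses denotes the union of their languages.

A *positive presentation* of a language is a sequence $\sigma=\langle x_1,x_2,\dots\rangle$ whose range is that language. Its prefix of length $n$ is $\sigma_n$. A *learner* is a computable map from finite sequences to hypotheses, or to lists of hypotheses. It *identifies* a language on $\sigma$ if its outputs are eventually constant and denote that language. A class is *identifiable* if one learner identifies each member on each positive presentation of it.

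**Definition 2.** A *source* is a probability distribution on $X$, not necessarily computable. Its *language* is its support. A *schedule* for sources $\mu_1,\dots,\mu_k$ is a sequence $s=s_1s_2\cdots$ over $[k]$ in which every $i\in[k]$ occurs infinitely often. The *mixed presentation* is the sequence $\sigma$ of independent examples in which $x_t$ has distribution $\mu_{s_t}$. If the schedule is random, it is drawn first.

Throughout, $L_i$ is the language of $\mu_i$. Almost surely, $\sigma$ is a positive presentation of $L_1\cup\dots\cup L_k$. A learner sees only $\sigma$. It *identifies the sources* if it converges to a list of $k$ hypotheses whose languages are $L_1,\dots,L_k$ in some order. It then also identifies the union. Jain, Ng, and Tay (2001) call this stronger goal discerning identification.

**Definition 3.** A *private example* of source $i$ is an element of $L_i\setminus\bigcup_{j\ne i}L_j$. The sources are *irredundant* if each has a private example.

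Every member of $\mathcal C^*$ is an irredundant union. Under the compactness assumed by Okayama et al. (2014), irredundancy says just that no $L_i$ is contained in another.

### Separating Sources by Elimination

**Definition 4.** A *separator* is an algorithm that maps each $\sigma_n$ to a tuple $(W^n_1,W^n_2,\dots)$ of finitely many finite sets. It *succeeds* on $\sigma$ if there are $n_0$ and a permutation $\tau$ of $[k]$ such that, for $n\ge n_0$, the tuple has $k$ entries and
$$W_i^n\subseteq W_i^{n+1},\qquad \bigcup_{n\ge n_0}W_i^n=L_{\tau(i)}\qquad(i\in[k]).$$

**Lemma 5.** For every separator and every identifiable class $\mathcal C$, there is a learner that identifies the sources whenever their languages belong to $\mathcal C$ and the separator succeeds.

*Proof.* Keep one sequence for each entry of the tuple. Start all sequences afresh whenever the number of entries changes or an entry loses an element. At step $n$, append all elements of $W_i^n$ to the $i$th sequence. Output the guesses of a learner for $\mathcal C$ on these sequences. If the separator succeeds, there is a last fresh start, and the sequences built after it are positive presentations of $L_{\tau(1)},\dots,L_{\tau(k)}$. □

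**Definition 6.** An *elimination scheme* consists of an effective list of *candidates* $\gamma$, each with a size $r\ge1$, and sets $\Theta_n(\gamma)\subseteq[0,\infty)^{[r]\times X}$ determined by $\sigma_n$. We require the following.

[E-1] Each $\Theta_n(\gamma)$ is compact in the product topology, and $\Theta_{n+1}(\gamma)\subseteq\Theta_n(\gamma)$.

[E-2] Given $\sigma_n,\gamma,i,x$, one can decide whether $\Theta_n(\gamma)$ is empty, and whether it contains a matrix $B$ with $B(i,x)=0$.

Put $\Theta_\infty(\gamma)=\bigcap_n\Theta_n(\gamma)$. The candidate $\gamma$ *survives* if this set is nonempty.

```
Procedure Separate(σ_n)
  find the first γ, among the first n candidates, with Θ_n(γ) ≠ ∅
  if there is none, output the empty tuple and stop
  for i = 1 to the size r of γ do
      W_i := { x ≤ n | no B ∈ Θ_n(γ) has B(i,x) = 0 }
  output (W_1, ..., W_r)
```
Figure 1: The separator of an elimination scheme.

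**Lemma 7.** Suppose that some candidate survives on $\sigma$. Suppose also that, for every survivor $\gamma$, the set $\Theta_\infty(\gamma)$ consists of one matrix, which has $k$ rows with supports $L_1,\dots,L_k$ in some order. Then the separator in Figure 1 succeeds on $\sigma$.

*Proof.* By [E-1], a candidate that does not survive has $\Theta_n(\gamma)=\emptyset$ for all large $n$. Hence the procedure eventually always selects the first survivor $\gamma$. Let $\Theta_\infty(\gamma)=\{B\}$. The compact sets $\{B'\in\Theta_n(\gamma)\mid B'(i,x)=0\}$ decrease with $n$, and their intersection is empty exactly when $B(i,x)>0$. So the sets $W_i$ increase from then on, and their union is the support of row $i$ of $B$. □

## 3 Learning Unbounded Unions of Languages from Mixed Presentations

### Conditions on Schedules

A *context* over an alphabet is a pair $c=(u,v)$ of possibly empty words. For a context over $[k]$, let $S_n(c,i)$ be the number of occurrences of the word $uiv$ in $s_1\cdots s_n$, and let $S_n(c)=\sum_iS_n(c,i)$. Given contexts $c_1,\dots,c_k$, define the $k\times k$ matrix
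$$Q_n(j,i)=S_n(c_j,i)/S_n(c_j).$$
Its $j$th row records how often each source is selected inside $c_j$.

**Condition 8.** A schedule is *informative* if there are contexts $c_1,\dots,c_k$ and $\varepsilon>0$ such that, for all large $n$:

[M-1] $S_n(c_j)\ge\varepsilon\log n$ for every $j$.

[M-2] $|\det Q_n|\ge\varepsilon$.

**Condition 9.** A schedule is *bursty* if every maximal run of equal symbols has length at least two.

Condition 9 puts no lower bound on the frequency of a source.

**Example 10.** Every periodic schedule is informative. Take $c_j=(u_j,\lambda)$, where $u_j$ is a full period preceding an occurrence of $j$. Then $Q_n$ is the identity for large $n$.

A schedule is also informative if, for all large $n$, each source has been selected at least $\varepsilon\log n$ times and has been repeated immediately in a fraction at least $1/2+\varepsilon$ of these cases. With $c_j=(j,\lambda)$, the matrices $Q_n$ stay in a compact set of strictly diagonally dominant matrices.

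### Proving Learnability of Irredundant Unions

In this subsection we fix irredundant sources $\mu_1,\dots,\mu_k$ with private examples $p_1,\dots,p_k$. Let $V\subseteq\mathbb R^X$ be their linear span. The private examples show that $\dim V=k$.

We also fix an informative or bursty schedule. In both cases there are contexts $c_1,\dots,c_k$ with
$$S_n(c_j)\to\infty\quad(j\in[k]),\qquad \liminf_n|\det Q_n|>0. \tag{1}$$
For an informative schedule, use the contexts of Condition 8. For a bursty schedule with $k=1$, use $(\lambda,\lambda)$. For a bursty schedule with $k\ge2$, choose for each $i$ some $j\ne i$ such that $ji$ occurs infinitely often, and put $c_i=(ji,\lambda)$. The symbol after $ji$ is always $i$, so $Q_n$ is eventually the identity.

A context $d=(u,v)$ over $X$ *occurs at* $t>|u|$ if $x_{t-|u|}\cdots x_{t+|v|}=u\,x_t\,v$. Consider its occurrences at times $t\le n-|v|$, and define:

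- $N_n(d)$, their number;
- $N_n(d,x)$, the number of those with $x_t=x$;
- $K_n(d,i)$, the number of those with $s_t=i$.

The first two counts are computable from $\sigma_n$, and the third is hidden. Put
$$E_n(d,x)=N_n(d,x)-\sum_iK_n(d,i)\mu_i(x).$$
Enumerate the contexts over $X$ as $d^1,d^2,\dots$ in order of the sum of their letters. Then $d^e=(u,v)$ satisfies $|uv|<e$.

**Lemma 11.** Almost surely there is a constant $C$ such that, for all $n,e,x$,
$$|E_n(d^e,x)|\le C\,x\,e^2\,N_n(d^e)^{3/4}.$$

*Proof.* Let $d^e=(u,v)$ and $\ell=|uv|+1\le e$. Fix a residue class modulo $\ell$, and condition on all examples at times outside it. This determines the times $t_1<t_2<\cdots$ in the class at which $d^e$ occurs. The variables
$$\xi_j=1[x_{t_j}=x]-\mu_{s_{t_j}}(x)$$
are conditionally independent and centered, and each ranges in an interval of length one. By Hoeffding's inequality, the probability that $t_J$ exists and $|\xi_1+\dots+\xi_J|>CxeJ^{3/4}$ is at most $2\exp(-2C^2x^2e^2\sqrt J)$.

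Sum this bound over $J$, $x$, $e$ and the at most $e$ residue classes. The sum is finite and tends to $0$ as $C\to\infty$. So almost surely some $C$ avoids all these events. Finally, $E_n(d^e,x)$ is a sum of at most $e$ such partial sums, each with $J\le N_n(d^e)$. □

Let $\hat c_j$ be the context over $X$ obtained from $c_j$ by replacing each letter $i$ with $p_i$.

**Lemma 12.** Almost surely, for every $j$, the ratio $N_n(\hat c_j)/S_n(c_j)$ has a positive limit, and for every $x$,
$$\frac{N_n(\hat c_j,x)}{N_n(\hat c_j)}-\sum_iQ_n(j,i)\mu_i(x)\longrightarrow0 .$$

*Proof.* Let $c_j=(u,v)$, and let $\theta>0$ be the product of $\mu_i(p_i)$ over the letters $i$ of $uv$, with multiplicity. Since the $p_i$ are private, $\hat c_j$ can occur at $t$ only if $c_j$ surrounds position $t$ of the schedule. At such a position it occurs with probability $\theta$.

Within a residue class modulo $|uv|+1$ these events are independent. Applying the strong law of large numbers to each class and each value of $s_t$ gives
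$$K_n(\hat c_j,i)=\theta S_n(c_j,i)+o(S_n(c_j)).$$
Summing over $i$ gives the first claim, and hence $K_n(\hat c_j,i)/N_n(\hat c_j)=Q_n(j,i)+o(1)$. Since $N_n(\hat c_j)\to\infty$, Lemma 11 gives the second claim. □

The next definition tests whether, in every context, the counts of a few objects determine the counts of all others.

**Definition 13.** For a tuple $\mathbf a=(a_1,\dots,a_r)$ of distinct objects and $m\in\mathbb N^+$, let $\Lambda_n(\mathbf a,m)$ be the set of $B\in[0,m]^{[r]\times X}$ such that, for all $t,e,x\le n$,
$$\Bigl|N_t(d^e,x)-\sum_{l=1}^rN_t(d^e,a_l)B(l,x)\Bigr|\le m\,x\,e^2\bigl\lceil N_t(d^e)^{3/4}\bigr\rceil. \tag{2}$$
Put $\Lambda_\infty(\mathbf a,m)=\bigcap_n\Lambda_n(\mathbf a,m)$.

These sets satisfy [E-1]. They satisfy [E-2] by linear programming, because each is defined by finitely many linear inequalities with integer coefficients.

**Lemma 14.** Almost surely both of the following hold.

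(a) For $\mathbf p=(p_1,\dots,p_k)$ and all large $m$, the set $\Lambda_\infty(\mathbf p,m)$ is nonempty.

(b) For all $\mathbf a$ and $m$, every $B\in\Lambda_\infty(\mathbf a,m)$, with rows $b_1,\dots,b_r$, satisfies
$$\nu=\sum_{l=1}^r\nu(a_l)\,b_l\qquad\text{for all }\nu\in V. \tag{3}$$

*Proof.* Assume the conclusions of Lemmas 11 and 12.

(a) Put $B(i,x)=\mu_i(x)/\mu_i(p_i)$, which is at most $1/\mu_i(p_i)$. Privacy gives $N_t(d,p_i)=K_t(d,i)\mu_i(p_i)+E_t(d,p_i)$. Therefore the left side of (2) equals
$$\Bigl|E_t(d^e,x)-\sum_iE_t(d^e,p_i)B(i,x)\Bigr|\le C\Bigl(1+\sum_i\frac{p_i}{\mu_i(p_i)}\Bigr)x\,e^2N_t(d^e)^{3/4}.$$
So $B\in\Lambda_\infty(\mathbf p,m)$ for all large $m$.

(b) By (1), a subsequence of $(Q_t)$ converges to an invertible matrix $Q$. Take $d^e=\hat c_j$ in (2), divide by $N_t(\hat c_j)$, and let $t\to\infty$ along this subsequence. By Lemma 12, equation (3) holds for $\nu=\sum_iQ(j,i)\mu_i$. These $k$ vectors span $V$, and (3) is linear in $\nu$. □

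By (3), the tests eliminate every tuple with fewer than $k$ objects. Each of the two conditions supplies a further test that eliminates tuples with too many.

**Lemma 15.** One separator succeeds almost surely for all irredundant sources and all informative schedules.

*Proof.* A candidate $\gamma$ consists of a tuple $\mathbf a=(a_1,\dots,a_r)$, contexts $g_1,\dots,g_r$ over $X$, and an integer $m\ge2$. Put $\Theta_n(\gamma)=\Lambda_n(\mathbf a,m)$ if, for all $t$ with $m\le t\le n$,
$$N_t(g_j)\ge\frac{\log t}{m}\quad(j\in[r]),\qquad \Bigl|\det\Bigl(\frac{N_t(g_j,a_l)}{N_t(g_j)}\Bigr)_{j,l}\Bigr|\ge\frac1m . \tag{4}$$
Otherwise put $\Theta_n(\gamma)=\emptyset$. This is an elimination scheme. We verify the hypotheses of Lemma 7, assuming the conclusions of Lemmas 11, 12 and 14.

*Some candidate survives.* Take $\mathbf a=\mathbf p$ and $g_j=\hat c_j$. By Lemma 12, the determinant in (4) is $\det Q_t\cdot\prod_i\mu_i(p_i)+o(1)$. Hence [M-1], [M-2] and Lemma 12 give (4) for all $t\ge m$, provided $m$ is large. Lemma 14(a) finishes the claim.

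*Every survivor is correct.* Let $B\in\Theta_\infty(\gamma)$ have rows $b_1,\dots,b_r$. Choose a subsequence of times along which all the probability vectors $K_t(g_j,\cdot)/N_t(g_j)$ converge. By (4), $N_t(g_j)\to\infty$. So by Lemma 11, $N_t(g_j,\cdot)/N_t(g_j)$ converges pointwise along this subsequence to some $\nu_j\in V$.

By (4), the matrix $(\nu_j(a_l))$ is invertible. Hence, for each $l$, the space $V$ contains a vector that is $1$ at $a_l$ and $0$ at the other members of $\mathbf a$. By (3), this vector is $b_l$. Thus $b_1,\dots,b_r$ are linearly independent members of $V$, and they span $V$ by (3). In particular $r=k$.

Write $\mu_i=\sum_lG(i,l)b_l$ and $b_l=\sum_iH(l,i)\mu_i$, so that $GH=I$. Both matrices are nonnegative, because
$$G(i,l)=\mu_i(a_l),\qquad H(l,i)=b_l(p_i)/\mu_i(p_i).$$
If $G(i,l)>0$, then $GH=I$ forces row $l$ of $H$ to vanish outside column $i$. Since $H$ is invertible, this happens for at most one $l$ for each $i$. As $G$ is invertible, it has exactly one positive entry in each row and each column. The rows of $B$ are therefore positive multiples of the $\mu_i$ in some order. Finally, $G$ depends only on $\mathbf a$ and the sources, so $B$ is unique. □

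**Lemma 16.** One separator succeeds almost surely for all irredundant sources and all bursty schedules.

*Proof.* A candidate is a pair $(\mathbf a,m)$. Let $A=\{a_1,\dots,a_r\}$, and call a word $zyy'\in A^3$ *forbidden* if $z\ne y$ and $y\ne y'$. Put $\Theta_n=\emptyset$ in either of two cases:

- $\sigma_n$ contains a forbidden word as three consecutive examples;
- $n\ge m$ and $A\not\subseteq\{x_1,\dots,x_m\}$.

Otherwise put $\Theta_n=\Lambda_n(\mathbf a,m)$. We again use Lemma 7.

For $\mathbf a=\mathbf p$, a forbidden word would require a run of length one. Every $p_i$ almost surely appears. So by Lemma 14(a), the candidate $(\mathbf p,m)$ survives for large $m$.

For each $i$, choose $j(i)$, possibly equal to $i$, such that the word $j(i)\,i\,i$ occurs infinitely often in the schedule. Apply the Borel–Cantelli lemma to disjoint occurrences. Almost surely $\sigma$ contains each of the countably many words $zyy'$ with $i\in[k]$, $z\in L_{j(i)}$ and $y,y'\in L_i$.

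Now let $(\mathbf a,m)$ survive, and let $B\in\Theta_\infty$ have rows $b_l$. By (3), every source language meets $A$. Suppose that $L_i$ contains two distinct elements $y,y'$ of $A$. Choose $z\in L_{j(i)}\cap A$, and name the two elements so that $y\ne z$. Then the forbidden word $zyy'$ occurs, a contradiction.

So $L_i\cap A$ has exactly one element $a_{l(i)}$, and (3) gives $\mu_i=\mu_i(a_{l(i)})\,b_{l(i)}$. The map $i\mapsto l(i)$ is injective because the languages are distinct. It is surjective because every element of $A$ appears in $\sigma$. Thus $r=k$, the matrix $B$ is unique, and its rows have the required supports. □

**Theorem 17 (Main Result).** Let $\mathcal C$ be any class identifiable from positive data. There is a learner that identifies the sources with probability one for every $k$, all irredundant sources $\mu_1,\dots,\mu_k$ with languages in $\mathcal C$, and every informative schedule. There is also a learner that does so for every bursty schedule.

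*Proof.* Apply Lemma 5 to the separators of Lemmas 15 and 16. □

### Necessity of the Rank Condition

We now let the schedule be a stationary ergodic process on $[k]$ in which every value has positive probability.

**Definition 18.** For a context $c=(u,v)$ over $[k]$, define $q_c\in\mathbb R^k$ by
$$q_c(i)=\Pr[s_1\cdots s_{|uv|+1}=uiv].$$
The process has *full rank* if the vectors $q_c$ span $\mathbb R^k$.

The next lemma is a probabilistic form of Gold's argument, following the idea of Angluin (1988). Let $Z=\{z_1,z_2,\dots\}$ be an infinite set of objects and $Z_j=\{z_1,\dots,z_j\}$. Call a distribution *admissible* if its support is $Z$ or some $Z_j$. Write $d_{TV}$ for total variation distance.

**Lemma 19.** Let $A$ be disjoint from $Z$. For each admissible $\nu$, let $\Pr_\nu$ be a law of an infinite sequence of objects. Suppose that
$$|\Pr\nolimits_\nu[F]-\Pr\nolimits_{\nu'}[F]|\le n\,d_{TV}(\nu,\nu')$$
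for every event $F$ determined by the first $n$ terms. Then no learner, even a noncomputable one, identifies $A\cup\operatorname{supp}\nu$ with $\Pr_\nu$-probability greater than $1/2$ for all admissible $\nu$.

*Proof.* Suppose that one does. Start with $\nu_1=\delta_{z_1}$ and $n_0=0$. Given $\nu_j$ with support $Z_j$, there is $n_j>n_{j-1}$ such that the event
$$F_j=\{\text{the guess at time }n_j\text{ denotes }A\cup Z_j\}$$
has $\Pr_{\nu_j}$-probability $1/2+\eta_j$ with $\eta_j>0$. Put
$$\epsilon_j=2^{-j}\min_{i\le j}\frac{\eta_i}{n_i},\qquad \nu_{j+1}=(1-\epsilon_j)\nu_j+\epsilon_j\delta_{z_{j+1}}.$$
The $\nu_j$ converge in total variation to a distribution $\nu$. Its support is $Z$, because $\prod_j(1-\epsilon_j)>0$. Moreover $d_{TV}(\nu,\nu_j)\le\eta_j/n_j$, so $\Pr_\nu[F_j]\ge1/2$ for all $j$. Hence, with $\Pr_\nu$-probability at least $1/2$, infinitely many $F_j$ occur and the learner fails. □

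Choose, computably, distinct objects $\alpha,\beta,y_1,y_2,\dots,z_1,z_2,\dots$. Let $\mathcal C_0$ consist of the language $\{y_1,\alpha,\beta\}\cup Z$ and all finite languages that do not contain both $y_1$ and $\beta$. This class is identifiable: guess the infinite language once $y_1$ and $\beta$ have both appeared, and the observed set until then.

**Theorem 20.** For a stationary ergodic schedule on $[k]$ in which every value has positive probability, the following are equivalent.

1. It has full rank.
2. It is almost surely informative.
3. For every identifiable class $\mathcal C$, some learner identifies $L_1\cup\dots\cup L_k$ with probability one for all irredundant sources with languages in $\mathcal C$.
4. Some learner identifies $L_1\cup\dots\cup L_k$ with probability greater than $1/2$ for all irredundant sources with languages in $\mathcal C_0$. This learner may be noncomputable and may depend on the law of the schedule.

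*Proof.* **1 ⇒ 2.** Choose contexts $c_1,\dots,c_k$ whose vectors $q_{c_j}$ are linearly independent. By the ergodic theorem, $S_n(c_j,i)/n\to q_{c_j}(i)$ almost surely. This gives [M-1] and [M-2].

**2 ⇒ 3.** Condition on the schedule and apply Theorem 17.

**3 ⇒ 4.** This is immediate.

**4 ⇒ 1.** Suppose that a nonzero $f\in\mathbb R^k$ is orthogonal to every $q_c$. For $t\le n$ and any function $g$ of the other $n-1$ symbols, we then have
$$\mathbb E\bigl[f(s_t)\,g(s_1,\dots,s_{t-1},s_{t+1},\dots,s_n)\bigr]=0. \tag{5}$$
After scaling $f$ and renumbering the sources, assume $|f(i)|\le1$ for all $i$ and $f(1)=1$. Since $\mathbb E f(s_1)=0$, some $f(i)$ is negative.

For admissible $\nu$, define sources
$$\mu_1=\tfrac14(\delta_{y_1}+\delta_\alpha+\delta_\beta+\nu),\qquad \mu_i=\tfrac14(2\delta_{y_i}+\delta_\alpha+\delta_\beta)\quad(2\le i\le k).$$
Define a second family by $\mu_i'=\mu_i+f(i)\zeta$, where $\zeta=\frac14(\delta_\alpha-\delta_\beta)$. Both families consist of probability distributions, and in both $y_i$ is private to source $i$.

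Under the second family, a word $w_1\cdots w_n$ is the prefix of the presentation with probability
$$\mathbb E\prod_{t=1}^n\bigl(\mu_{s_t}(w_t)+f(s_t)\zeta(w_t)\bigr).$$
Expand the product. By (5), every term containing a factor $f(s_t)$ has expectation zero. So the two families give the same law $\Pr_\nu$ to the presentation. Coupling the examples one at a time shows that these laws satisfy the hypothesis of Lemma 19.

Let $A=\{\alpha,\beta,y_1,\dots,y_k\}$. If $\nu$ has support $Z$, the languages of the first family lie in $\mathcal C_0$ and have union $A\cup Z$. If $\nu$ has support $Z_j$, the languages of the second family lie in $\mathcal C_0$, because $\mu'_1(\beta)=0$. Their union is $A\cup Z_j$, since $\mu_1'(\alpha)>0$ and any source with $f(i)<0$ produces $\beta$. A learner as in statement 4 would contradict Lemma 19. □

**Corollary 21.** For $k=2$, the statements of Theorem 20 hold if and only if $s_1,s_2,\dots$ are not independent. For a stationary irreducible Markov chain with transition matrix $P$, they hold if and only if $P\operatorname{diag}(f)P\ne0$ for every nonzero $f\in\mathbb R^k$.

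*Proof.* For $k=2$, full rank fails exactly when every $q_c$ is a multiple of $q_{(\lambda,\lambda)}$. This says that each symbol is independent of the others.

For a Markov chain, each $q_{(u,v)}$ with $u$ and $v$ nonempty is a multiple of a vector $(P(j,i)P(i,l))_{i\in[k]}$. For $(u,v)=(j,l)$ the multiple is positive. By stationarity, the remaining $q_c$ are sums of these vectors. So $f$ is orthogonal to all $q_c$ exactly when $P\operatorname{diag}(f)P=0$. □

### Redundant Unions under Markov Schedules

Irredundancy cannot be dropped for informative schedules, even if only the union is to be identified.

**Example 22.** Let $\mathcal C_1$ consist of $\{\alpha\}$, $\{\alpha\}\cup Z$ and all $Z_j$. It is identifiable, because only the infinite member contains $\alpha$ together with another object. For admissible $\nu$, let the examples be independent, with distribution $\delta_\alpha$ at even times and $\frac12(\delta_\alpha+\nu)$ at odd times.

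If $\nu$ has support $Z$, these data come from two alternating sources with the nested languages $\{\alpha\}$ and $\{\alpha\}\cup Z$. The schedule is periodic, hence informative.

If $\nu$ has support $Z_j$, the data come from the sources $\mu_1=\delta_\alpha$ and $\mu_2=\nu$, with a fair coin choosing between them at odd times. For the contexts $(2,\lambda)$ and $(\lambda,\lambda)$, the rows of $Q_n$ almost surely tend to $(1,0)$ and $(3/4,1/4)$. So this schedule is almost surely informative too.

By Lemma 19, no learner identifies the union with probability one in all these cases.

We can drop irredundancy for Markov schedules with an invertible transition matrix. A *model* of size $r$ is a triple $(\pi,P,B)$, where $\pi$ is a positive probability row vector, $P$ is an invertible stochastic $r\times r$ matrix, and $B\in[0,1]^{[r]\times X}$. The rows of $B$ need not sum to one.

Let $D_x=\operatorname{diag}(B(1,x),\dots,B(r,x))$, and let $D_*=I$ for a wildcard $*$. For a nonempty word $w=w_1\cdots w_\ell$ over $X\cup\{*\}$, put
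$$\varphi(w)=\pi D_{w_1}P\cdots D_{w_\ell}P\,\mathbf 1 .$$
The next lemma is a variant of the identifiability theorem of Alexandrovich, Holzmann, and Leister (2016). We give a direct proof of the form we need.

**Lemma 23.** If two models $(\pi,P,B)$ and $(\pi',P',B')$, of any sizes, have the same function $\varphi$, then $B$ and $B'$ have the same set of rows.

*Proof.* Apply the Cayley–Hamilton theorem to the invertible matrix $P\oplus P'$. It gives finitely many coefficients $\kappa_j$, $j\ge1$, with $\sum_j\kappa_jP^j=I$ and $\sum_j\kappa_jP'^j=I$. For objects $w_1,\dots,w_\ell$,
$$\sum_i\pi_i\prod_{t=1}^\ell B(i,w_t)=\pi D_{w_1}\cdots D_{w_\ell}\mathbf 1=\sum_{j_1,\dots,j_\ell}\kappa_{j_1}\cdots\kappa_{j_\ell}\,\varphi\bigl(w_1{*}^{j_1-1}\cdots w_\ell{*}^{j_\ell-1}\bigr).$$
The same formula holds for the second model. Let $b_i$ and $b_i'$ be the rows of $B$ and $B'$. It follows that $\sum_i\pi_iF(b_i)=\sum_i\pi_i'F(b_i')$ for every polynomial $F$ in finitely many coordinates.

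Suppose that a row $b$ of $B$ is not a row of $B'$. Choose objects $w_i$ with $b(w_i)\ne b_i'(w_i)$, and let $F(z)=\prod_i(z(w_i)-b_i'(w_i))^2$. Then the first sum is positive and the second is zero, a contradiction. The other inclusion is symmetric. □

Let the schedule be an irreducible Markov chain with invertible transition matrix $P$, stationary distribution $\pi$, and any initial distribution. The *true model* consists of $\pi$, $P$ and the matrix with rows $\mu_1,\dots,\mu_k$. Let $\varphi$ be its function.

Enumerate effectively the nonempty words over $X\cup\{*\}$ as $w^1,w^2,\dots$ with $|w^e|\le e$. Let $M_n(w)$ count the blocks of $\sigma_n$ that match $w$, where $*$ matches any object.

**Lemma 24.** Almost surely there is $C$ such that $|M_n(w^e)-n\varphi(w^e)|\le Ce^2n^{3/4}$ for all $n$ and $e$.

*Proof.* Let $w=w^e$ have length $\ell$, and let $\psi=D_{w_1}P\cdots D_{w_\ell}P\mathbf 1\in[0,1]^k$. Given $s_1,\dots,s_t$ and $x_1,\dots,x_{t-1}$, a match starts at $t$ with probability $\psi(s_t)$. So, along each residue class modulo $\ell$, the variables
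$$1[\text{a match starts at }t]-\psi(s_t)$$
are martingale differences bounded by one. By Azuma's inequality, the sum of the first $J$ of them exceeds $C_1eJ^{3/4}$ in absolute value with probability at most $2\exp(-C_1^2e^2\sqrt J/2)$.

Let $v_n$ be the row vector of visit counts of $s_1\cdots s_n$. Summing the bounds as in Lemma 11, we almost surely find one $C_1$ such that
$$|M_n(w^e)-v_n\psi|\le C_1e^2n^{3/4}+e\qquad\text{for all }n,e.$$

The same argument applied to $1[s_{t+1}=i]-P(s_t,i)$ gives $v_n(I-P)=O(n^{3/4})$ almost surely. By irreducibility, $I-P$ is injective on row vectors with sum zero. Hence $v_n-n\pi=O(n^{3/4})$. Since $\pi\psi=\varphi(w)$ and $\psi\in[0,1]^k$, the lemma follows. □

**Theorem 25.** Let $\mathcal C$ be any class identifiable from positive data. There is a learner that identifies the sources with probability one for every $k$, all pairwise distinct sources $\mu_1,\dots,\mu_k$ with languages in $\mathcal C$, and every irreducible Markov schedule with an invertible transition matrix.

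*Proof.* A candidate $\gamma$ consists of $m\in\mathbb N^+$ and pairwise disjoint closed boxes $R_1,\dots,R_r\subseteq[0,1]^m$ with rational corners. Let $\Omega_n(\gamma)$ be the set of models $(\pi',P',B)$ of size $r$, with function $\varphi'$, such that:

- $\pi'_i\ge1/m$ for all $i$, and $|\det P'|\ge1/m$;
- $(B(i,1),\dots,B(i,m))\in R_i$ for all $i$;
- $|M_t(w^e)-t\varphi'(w^e)|\le me^2\lceil t^{3/4}\rceil$ for all $t,e\le n$.

These sets are compact and decreasing. Let $\Theta_n(\gamma)$ be the projection of $\Omega_n(\gamma)$ to the component $B$. Then [E-1] holds. The constraints are polynomial, have rational coefficients, and involve finitely many variables. So [E-2] follows from the decidability of the theory of the real field (Tarski, 1951).

Assume the conclusion of Lemma 24. For large $m$, the true model satisfies the first and third constraints for all $n$, and the $\mu_i$ differ on $\{1,\dots,m\}$. Disjoint boxes around these restrictions give a survivor.

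Let $B\in\Theta_\infty(\gamma)$. By compactness, one pair $(\pi',P')$ has $(\pi',P',B)\in\Omega_n(\gamma)$ for all $n$. Dividing the third constraint by $t$ and letting $t\to\infty$ gives $\varphi'=\varphi$. By Lemma 23, the set of rows of $B$ is $\{\mu_1,\dots,\mu_k\}$. The boxes are disjoint, so $r=k$, and row $i$ is the only source whose restriction lies in $R_i$. Thus $B$ is unique. Lemmas 7 and 5 finish the proof. □

### Comparison with Other Learnability Results

Earlier positive results on unbounded unions restrict the class and allow every presentation (Shinohara and Arimura, 2000; de Brecht and Yamamoto, 2010; Akama, 2011; Okayama et al., 2014). Ours restrict the presentation and allow every identifiable class, so they do not imply the earlier results. They do reach classes to which no theorem about all presentations can apply.

**Example 26.** Theorems 17 and 25 apply, under their assumptions on sources and schedules, to the class of Example 1 and to the following classes.

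- All pattern languages, which are identifiable (Angluin, 1980). Their unbounded unions are not, even when every pattern contains a variable (Shinohara and Arimura, 2000).
- All tree pattern languages, which are identified by least general generalization (Plotkin, 1970). Their unions are the least models of logic programs with any number of unit clauses. The application discussed by Okayama et al. (2014) excludes constants and repeated variables. Here both are allowed.
- All linear sets of vectors of natural numbers, which are identifiable. Their unbounded unions are the semilinear sets, which are not (Takada, 1992).

Charikar, Kleinberg, and Pabbaraju (2026) get around Gold's theorem by annotating the examples. Our learners receive no annotation and are not told when the source changes.

That dependence helps to resolve a mixture is known in statistics. Gassiat, Cleynen, and Robin (2016) prove that the law of a hidden Markov model with a known number of states determines its parameters, if the transition matrix is invertible and the sources are linearly independent. Alexandrovich, Holzmann, and Leister (2016) treat ergodic chains with an invertible transition matrix, distinct sources and an unknown number of states. They also give singular transition matrices for which two families of sources have the same law, as in our proof of Theorem 20.

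Identifiability of parameters does not by itself give convergence to the exact supports, since Lemma 19 applies even to a single source. Theorem 25 supplies this step. Theorems 17 and 20 also dispense with the Markov property. Seroussi, Szpankowski, and Weinberger (2012) deinterleave sources that may have their own finite memory, but they assume disjoint finite alphabets and a switch with finite memory.

Our proofs use three further ideas from elsewhere. Private examples are the anchors of nonnegative matrix factorization (Donoho and Stodden, 2003; Arora, Ge, and Moitra, 2012), which Stratos, Collins, and Hsu (2016) apply to hidden Markov models. Recovering the span of the components from varying mixture weights appears in Henry, Kitamura, and Salanié (2014). Almost sure decisions among countably many closed hypotheses go back to Cover (1973) and Dembo and Peres (1994).

## 4 Concluding Remarks

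For irredundant random sources under an informative or bursty schedule, learning an unbounded union reduces to learning a single language. Among stationary ergodic schedules, full rank is exactly what makes such unions learnable for every identifiable class. Under irreducible Markov schedules with an invertible transition matrix, the reduction works for all distinct sources.

The procedures are not efficient, and we give no bound on their convergence time. We also assume that the schedule does not react to the examples. It remains open which identifiable classes have learnable redundant unions under all informative schedules.
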